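# Limits of Learning to Sample in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a learned sampling scheme can help stochastic gradient descent ascent (SGDA) in convex-concave adversarial training, where each of the $n$ training points keeps its own perturbation. The model and the perturbations use constant step sizes $\eta$ and $\rho\eta\le1$, with $1\le\rho\le n$. We determine the best dimension-free worst-case excess robust risk, up to constants, in two settings.

For bounded Lipschitz losses with a risk minimizer of norm at most one, the rate is $\Theta(\rho^{-1/2})$, and the lower bound holds for every sequence of training indices. With equal step sizes, therefore, no sampling scheme learns this class.

For smooth losses on a convex subset of the unit ball, the rate of uniform sampling is $\Theta(\rho^{-1/3}n^{-1/6})$. This lower bound extends to all schemes within KL divergence $o(n^{1/12})$ of uniform, and to the SGDA-Q algorithm of Zhou, Lei and Kabán at temperatures of at least $n^{-1/2}$. Some restriction on the scheme is needed here, since a block scheme attains $O(n^{-1/4})$.

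## 1 INTRODUCTION

Adversarial training fits a model against worst-case perturbations of its inputs. It is a min-max problem, and SGDA is an inexpensive way to approach it: draw a training point, then take one gradient step on its perturbation and one on the model.

Zhou et al. [2025] proposed to learn the distribution from which the points are drawn. For convex-concave SGDA with a single step size $\eta$ and $T$ iterations, they bound the generalization gap by $\tilde O(n^{-1/2})$, for suitable $\eta,T$ and all schemes within KL divergence $\tilde O(1)$ of uniform. Their main application is adversarial training, where the maximization variable is the list of all $n$ perturbed inputs (their Eq. (8)).

In that application a perturbation moves only when its own point is drawn. With unit Lipschitz constant, the average perturbation therefore travels a distance of at most $\eta T/n$. The same quantity is a term of the generalization bound, so the bound is small only while the adversary has hardly moved. Could a better analysis, longer training or a better sampling scheme give small robust risk? We show that in general they cannot, and we find how much faster than the model the adversary must be.

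Our contributions are the following, where $\rho\in[1,n]$ is the ratio of the ascent step size to the descent step size.

- We construct a bounded bilinear problem on which every index sequence, stopping time and average of iterates has excess robust risk $\Omega(\rho^{-1/2})$. Uniform sampling matches this rate on all bounded Lipschitz convex-concave problems with a minimizer of norm at most one.
- For smooth losses on a convex subset of the unit ball, we prove a generalization bound for uniform sampling in which $\sqrt{\eta T}/n^{3/4}$ takes the place of $\eta T/n$. It gives the rate $\rho^{-1/3}n^{-1/6}$.
- In the same setting, we prove a matching lower bound for every constant step size $\eta\le1/\rho$. It covers schemes of small KL divergence, and SGDA-Q unless its temperature is very low. We also give a scheme far from uniform that does polynomially better at $\rho=1$.

These results concern the SGDA update applied to the adversarial objective. They do not contradict a bound on the generalization gap, and they make no claim about the neural network experiments of Zhou et al. [2025].

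## 2 RELATED WORK

Treating the index sequence as a PAC-Bayes hyperparameter is due to London [2017], and was developed by Zhou et al. [2023, 2025]. These works build on stability bounds for SGD [Hardt et al., 2016, Bassily et al., 2020] and for SGDA with one maximization variable shared by all points [Farnia and Ozdaglar, 2021, Lei et al., 2021]. Farnia and Ozdaglar also show that simultaneous updates are exponentially unstable on an unconstrained bilinear problem. We need a version of this effect for $n$ separately updated perturbations on bounded domains.

Keeping each perturbation across epochs was proposed by Zheng et al. [2020], and Huang et al. [2022] study the optimization error of such methods in the convex-concave case. Stability analyses of adversarial training instead recompute the attack at each step [Xing et al., 2021, Xiao et al., 2022] or reinitialize it for each minibatch [Cheng et al., 2024]. Unequal step sizes are a standard tool in nonconvex min-max optimization [Lin et al., 2020]. In our setting equal step sizes suffice for optimization, and the obstacle is statistical.

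Our second construction draws on lower bounds for stochastic convex optimization. Directions that are penalized by test points but by no training point come from Shalev-Shwartz et al. [2009] and Feldman [2016]. The closest work is Burla and Livni [2026], who record the sample in the weights and use a convex link function to push the model in such a direction. They obtain the lower bound $\Omega(\min\{1,\sqrt{\eta T}/n^{3/4}\})$ for full-batch gradient descent on non-smooth losses when $\eta T>\sqrt n$, and they leave the smooth case open. We borrow their link idea. Our link is smooth and works with stochastic updates, at the price of exponential dimension. At large step sizes the link is too weak on its own, and we amplify it through the perturbations.

## 3 PRELIMINARIES

Let $\mathcal W$ and $\mathcal V$ be compact convex subsets of Euclidean spaces, both containing the origin. Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$. For a loss $\ell(w,v;z)$, the robust loss, robust risk and empirical robust risk are

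$$\mathcal L(w;z)=\max_{v\in\mathcal V}\ell(w,v;z),\qquad R(w)=\mathbb E_{z\sim\mathcal D}\mathcal L(w;z),\qquad R_S(w)=\frac1n\sum_{i=1}^n\mathcal L(w;z_i).$$

We write $R^*=\min_{\mathcal W}R$.

SGDA keeps a perturbation $v^i$ for each training point and starts from $w_0=0$, $v_0^i=0$. Given an index sequence $\phi=(i_0,\dots,i_{T-1})$, it updates, with $i=i_t$,

$$\begin{cases}w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta\nabla_w\ell(w_t,v^i_t;z_i)\big),\\ v^i_{t+1}=\Pi_{\mathcal V}\big(v^i_t+\rho\eta\nabla_v\ell(w_t,v^i_t;z_i)\big).\end{cases}\tag{1}$$

The other perturbations stay fixed. For $\rho=1$, this is update (4) of Zhou et al. [2025] applied to their objective (8), with Euclidean projections enforcing the constraints. Throughout, $1\le\rho\le n$ and $0<\eta\le1/\rho$.

A sampling scheme is a distribution $\mathbb Q$ on $[n]^T$ that may depend on $S$, and $\mathbb P$ is the uniform one. SGDA-Q with temperature $\nu$ starts uniformly and refreshes its sampling probabilities, on any schedule, by

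$$q(i)\propto\exp(-\mathcal L(w_t;z_i)/\nu).\tag{2}$$

Our upper bounds use the average $\bar w=\frac1T\sum_{t<T}w_t$. Our lower bounds hold on the whole hull $\mathcal H_T=\mathrm{conv}\{w_0,\dots,w_T\}$, so they cover the last iterate, early stopping and all averaging rules.

## 4 MAIN RESULTS

We begin with the problem classes. The dimensions are unrestricted.

**Definition 4.1** (Regular problem)**.** *A problem $(\ell,\mathcal W,\mathcal V,\mathcal D)$ is regular if:*

- *each $\ell(\cdot,\cdot;z)$ is convex-concave on a neighborhood of $\mathcal W\times\mathcal V$;*
- *$|\ell|$, $\|\nabla_w\ell\|$ and $\|\nabla_v\ell\|$ are at most $1$ on $\mathcal W\times\mathcal V$;*
- *$\mathcal V$ lies in the unit ball, and $R$ has a minimizer $w^*$ with $\|w^*\|\le1$.*

*For non-smooth losses, $\nabla$ denotes a fixed choice of sub- and supergradients.*

**Definition 4.2** (Smoothness and norm constraint)**.** *A regular problem is smooth if $\nabla\ell(\cdot,\cdot;z)$ is $1$-Lipschitz on that neighborhood. It is norm-constrained if $\mathcal W$ lies in the unit ball.*

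| Problems | Sampling | Reference | Rate | Rate at $\rho=1$ |
|---|---|---|---|---|
| Regular | Any | Theorem 4.3 | $\Theta(\rho^{-1/2})$ | $\Theta(1)$ |
| Smooth, norm-constrained | $\mathrm{KL}=o(n^{1/12})$ | Theorem 4.5 | $\Theta(\rho^{-1/3}n^{-1/6})$ | $\Theta(n^{-1/6})$ |
| Smooth, norm-constrained | SGDA-Q, $\nu\ge n^{-1/2}$ | Theorem 4.5 | $\Omega(\rho^{-1/3}n^{-1/6})$ | $\Omega(n^{-1/6})$ |
| Norm-constrained | Blocks | Proposition 4.6 | $O(n^{-1/4})$ | $O(n^{-1/4})$ |

Table 1: Worst-case expected excess robust risk of (1), for the best step size, horizon, output in $\mathcal H_T$ and sampling scheme of the stated kind.

Our first result applies to all sampling schemes (proofs in Appendices A and B).

**Theorem 4.3** (Arbitrary sampling)**.**

*(a) For every $n$ and $\rho$, there is a smooth regular problem with the following property. With probability at least $0.95$ over $S$, for all $\eta\le1/\rho$, all $T$ and all $\phi\in[n]^T$,*

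$$\min_{w\in\mathcal H_T}R(w)-R^*\ge\frac1{64\sqrt\rho}.$$

*The loss is affine in each of $w$ and $v$, and $\mathcal V$ is an interval.*

*(b) There are $\eta,T$, depending only on $n,\rho$, for which uniform sampling gives $\mathbb ER(\bar w)-R^*\le10/\sqrt\rho$ on every regular problem.*

In the example, each training point has a private weight as well as a private perturbation. Both move only when that point is drawn, so sampling cannot favor one over the other. The weight disarms the perturbation before it becomes a useful attack. The problem itself is learnable: by (b), the ratio $\rho=n$ gives the usual rate $O(n^{-1/2})$.

A norm constraint limits such memorization, since $n$ private weights can then have size only about $n^{-1/2}$. The next theorem turns this into a bound for all smooth losses.

**Theorem 4.4** (Generalization bounds)**.** *Let $\tau=\eta T$ and sample uniformly. On every regular problem,*

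$$\mathbb E[R(\bar w)-R_S(\bar w)]\le\frac{4\tau}n+\sqrt{8\rho\eta\tau}.\tag{3}$$

*If the problem is also smooth and norm-constrained, then*

$$\mathbb E[R(\bar w)-R_S(\bar w)]\le\frac{\sqrt{6\tau}}{n^{3/4}}+\frac{4\sqrt\rho\,\tau}{n^{3/2}}+\sqrt{8\rho\eta\tau}.\tag{4}$$

Bound (3) adapts the arguments of Bassily et al. [2020] and Lei et al. [2021]. The new part is (4). For $\rho=1$ and small $\eta$, it stays informative until $\tau\approx n^{3/2}$, well after the perturbations have had time to move. The resulting rate is optimal (lower bound in Appendix C).

**Theorem 4.5** (Smooth, norm-constrained problems)**.** *Let $\theta=\rho^{-1/3}n^{-1/6}$.*

*(a) Let $n$ exceed an absolute constant. For every $\rho$ and $\eta\le1/\rho$, there is a smooth norm-constrained problem for which the following holds with probability at least $0.95$ over $S$. For all $T$ and all $\mathbb Q$, the event*

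$$\min_{w\in\mathcal H_T}R(w)-R^*\ge10^{-4}\,\theta\tag{5}$$

*has $\mathbb Q$-probability at least $1-300\,(\mathrm{KL}(\mathbb Q\|\mathbb P)+1)\,n^{-1/12}$. Under uniform sampling, or SGDA-Q with $\nu\ge n^{-1/2}$, it has probability at least $1-\exp(-n^{1/12}/300)$.*

*(b) There are $\eta,T$, depending only on $n,\rho$, for which uniform sampling gives $\mathbb ER(\bar w)-R^*\le13\,\theta$ on every smooth norm-constrained problem.*

In both Theorem 4.3 and Theorem 4.5, the rate $n^{-1/2}$ is reached exactly when $\rho$ is of order $n$. We have not optimized the constants, the exponent $1/12$ or the number of iterations.

### 4.1 POSTERIORS FAR FROM THE PRIOR

Theorem 4.5(a) covers the range $\mathrm{KL}(\mathbb Q\|\mathbb P)=\tilde O(1)$ assumed by Zhou et al. [2025], but it cannot extend to all schemes. Let $k=\lfloor\sqrt n\rfloor$ and fix $k$ disjoint blocks of $k$ indices. The *block scheme* samples uniformly from the first block for $T_0$ steps, then from the second, and so on. The model is never reset.

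**Proposition 4.6** (Block sampling)**.** *There are $\eta,T_0$, depending only on $n,\rho$, for which the block scheme gives $\mathbb ER(\bar w)-R^*\le5n^{-1/4}$ on every norm-constrained problem.*

With equal step sizes, smooth losses and a norm constraint, sampling can thus improve the worst-case rate polynomially. Any scheme that does so must have KL divergence $\Omega(n^{1/12})$ on some samples.

## 5 CONCLUSIONS

We determined the excess robust risk of constant-step SGDA with per-example perturbations in two convex-concave settings. Without a norm constraint, no sampling scheme compensates for a slow adversary. With smoothness and a norm constraint, equal step sizes give the rate $n^{-1/6}$ for near-uniform schemes. Under a norm constraint, the exact rate for non-smooth losses and the best rate over all sampling schemes are not settled here.

# A APPENDIX: UPPER BOUNDS

Write $g_t^j=\nabla_w\ell(w_t,v_t^j;z_j)$ and $h_t^j=\nabla_v\ell(w_t,v_t^j;z_j)$ for every $j$, whether or not it is drawn at time $t$.

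## A.1 OPTIMIZATION ERROR

The following lemma is a standard regret calculation.

**Lemma A.1.** *For a regular problem, fixed $S$, any $w_0\in\mathcal W$ and uniform sampling,*

$$\mathbb E_\phi R_S(\bar w)-R_S(w^*)\le\frac{\|w_0-w^*\|^2}{2\tau}+\frac n{\rho\tau}+\frac32\rho\eta.$$

*Proof.* Let $\hat v^j$ maximize $\ell(\bar w,\cdot;z_j)$. By convexity and concavity,

$$\begin{aligned}R_S(\bar w)-R_S(w^*)&\le\frac1{nT}\sum_{t,j}\big[\ell(w_t,\hat v^j;z_j)-\ell(w^*,v_t^j;z_j)\big]\\&\le\frac1{nT}\sum_{t,j}\big[\langle g_t^j,w_t-w^*\rangle+\langle h_t^j,\hat v^j-v_t^j\rangle\big].\end{aligned}$$

Split $1/n=\mathbb I[i_t=j]+\zeta_t^j$. For the indicator part, expand $\|w_{t+1}-w^*\|^2$ and $\|v_{t+1}^j-\hat v^j\|^2$ using nonexpansiveness of the projections, and telescope. This bounds it, for every $\phi$, by

$$\frac{\|w_0-w^*\|^2}{2\tau}+\frac\eta2+\frac n{2\rho\tau}+\frac{\rho\eta}2.$$

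The $\zeta_t^j$ are martingale differences with conditional variance at most $1/n$. All their terms have mean zero except $\frac1T\sum_j\langle\sum_t\zeta_t^jh_t^j,\hat v^j\rangle$. Its mean is at most $\sqrt{n/T}\le\frac n{2\rho\tau}+\frac{\rho\eta}2$. Adding the bounds and using $\rho\ge1$ proves the lemma. □

## A.2 GENERALIZATION ERROR

*Proof of Theorem 4.4.* Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. For a function $F$ of $(S,\phi)$, put $\Delta_iF=F(S,\phi)-F(S^{(i)},\phi)$. Define

$$E_t=\sum_i\mathbb E\Big[\|\Delta_iw_t\|^2+\frac1\rho\sum_{j\ne i}\|\Delta_iv_t^j\|^2\Big],\qquad r=\max_{t\le T}\sqrt{E_t/n}.$$

Since $\mathcal L(\cdot;z)$ is $1$-Lipschitz and $S^{(i)}$ is independent of $z_i$, the expected gap is at most $\frac1n\sum_i\mathbb E\|\Delta_i\bar w\|\le r$.

For $j\ne i$, let $d_t^{ij}=\langle\Delta_ig_t^j,\Delta_iw_t\rangle-\langle\Delta_ih_t^j,\Delta_iv_t^j\rangle$. This is nonnegative by convexity-concavity. Set

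$$D_t=\sum_{i\ne j}\mathbb E\,d_t^{ij},\qquad W_t=-\sum_i\mathbb E\langle\Delta_ig_t^i,\Delta_iw_t\rangle.$$

Expanding the squares in (1), using nonexpansiveness and averaging over $i_t$ gives

$$E_{t+1}\le E_t+\frac{2\eta}n(W_t-D_t)+8n\rho\eta^2.\tag{6}$$

**General case.** We have $W_t\le2\sum_i\mathbb E\|\Delta_iw_t\|\le2nr$. Summing (6) gives $r^2\le4\tau r/n+8\rho\eta\tau$, which implies (3).

**Smooth, norm-constrained case.** We first show that, for $j\ne i$,

$$\|\Delta_ig_t^j\|^2\le2d_t^{ij}+2\|\Delta_iv_t^j\|^2.\tag{7}$$

This concerns the gradient of $\ell(\cdot,\cdot;z_j)$ at two points, so by mollification we may assume two continuous derivatives. Let $M$ be the average Hessian on the segment between the points, and drop the indices. Then $0\preceq M_{ww}\preceq I$, $M_{vv}\preceq0$ and $\|M_{wv}\|\le1$. Therefore

$$d=\Delta w^\top M_{ww}\Delta w-\Delta v^\top M_{vv}\Delta v\ge\|M_{ww}\Delta w\|^2.$$

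Since $\Delta g=M_{ww}\Delta w+M_{wv}\Delta v$, inequality (7) follows.

Next let $P_iF=F-\mathbb E_{z_i}F$. The $P_i$ are commuting orthogonal projections in $L^2$, and $\mathbb E\langle\Delta_iF,\Delta_iF'\rangle=2\,\mathbb E\langle P_iF,F'\rangle$. Because $\|w_t\|\le1$,

$$W_t=-2\,\mathbb E\Big\langle\sum_iP_ig_t^i,\,w_t\Big\rangle\le2\Big(\mathbb E\Big\|\sum_iP_ig_t^i\Big\|^2\Big)^{1/2}.$$

We exchange the projections in the cross terms, as in the $L^2$ bound for a Skorokhod integral and in second-moment bounds for stable algorithms [Bousquet et al., 2020]. For $i\ne j$, we have $\mathbb E\langle P_ig_t^i,P_jg_t^j\rangle=\mathbb E\langle P_jg_t^i,P_ig_t^j\rangle$. Hence, by (7),

$$\mathbb E\Big\|\sum_iP_ig_t^i\Big\|^2\le n+\sum_{i\ne j}\mathbb E\|P_ig_t^j\|^2=n+\frac12\sum_{i\ne j}\mathbb E\|\Delta_ig_t^j\|^2\le n+D_t+\rho E_t.$$

Using $2\sqrt{D_t}\le1+D_t$, we obtain $W_t-D_t\le3\sqrt n+2r\sqrt{\rho n}$. Summing (6) now gives

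$$r^2\le\frac{6\tau}{n^{3/2}}+\frac{4\sqrt\rho\,\tau}{n^{3/2}}\,r+8\rho\eta\tau,$$

which implies (4). □

*Proof of Theorems 4.3(b) and 4.5(b).* For a target $\delta\in(0,1]$, take

$$\tau=\frac n{\rho\delta},\qquad T=\lceil\rho\tau^2/\delta^2\rceil,\qquad\eta=\tau/T.$$

Then $\rho\eta\le\delta$, the bound of Lemma A.1 is at most $3\delta$, and $\sqrt{8\rho\eta\tau}\le3\delta$. Also $\mathbb ER_S(w^*)=R^*$.

For $\delta=\rho^{-1/2}$, the first term of (3) equals $4\delta$. For $\delta=\theta$, we have $\tau=\theta^2n^{3/2}$ and $\sqrt\rho\,\theta\le1$, so the first two terms of (4) sum to at most $7\theta$. □

## A.3 BLOCK SAMPLING

*Proof of Proposition 4.6.* Let $S_b$ be block $b$ and $\bar w_b$ its average iterate. Let $\mathbb E_b$ condition on the data and indices of earlier blocks, and put $a_b=\mathbb E_b\bar w_b$.

The perturbations of a new block are still zero, so Lemma A.1 applies with $k$ points. For small enough $\eta$ and then large enough $T_0$, it gives $\mathbb E_bR_{S_b}(\bar w_b)\le R^*+k^{-1/2}$.

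We linearize at a point independent of the block, a device also used by Carmon et al. [2024]. Let $G_b$ be the average over $z\in S_b$ of subgradients of $\mathcal L(\cdot;z)$ at $a_b$, each of norm at most one. Its conditional variance is at most $1/k$, and that of $\bar w_b$ is at most $1$. By convexity,

$$\mathbb E_bR_{S_b}(\bar w_b)\ge R(a_b)+\mathbb E_b\langle G_b-\mathbb E_bG_b,\bar w_b-a_b\rangle\ge R(a_b)-k^{-1/2}.$$

Thus $R(\frac1k\sum_ba_b)\le R^*+2k^{-1/2}$. The vectors $\bar w_b-a_b$ are martingale differences, so $\mathbb E\|\bar w-\frac1k\sum_ba_b\|\le k^{-1/2}$. The expected excess risk is therefore at most $3k^{-1/2}\le5n^{-1/4}$. □

# B APPENDIX: LOWER BOUND FOR ARBITRARY SAMPLING

Both constructions contain a weight $b\in[0,\frac12]$ and a perturbation $s\in[-\frac12,\frac12]$, coupled by

$$\Gamma(b,s)=\epsilon\big(s(1-b)+b/4\big).$$

The robust value $\max_s\Gamma(b,s)=\Gamma(b,\frac12)=\epsilon(\frac12-\frac b4)$ is smallest at $b=\frac12$. However, $\partial_b\Gamma=\epsilon(\frac14-s)$, so $b$ stays at zero until some perturbation exceeds $\frac14$.

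Let $N=10n^2$. Then $n$ uniform draws from $[N]$ are distinct with probability at least $0.95$.

*Proof of Theorem 4.3(a).* Let $z=(j,y)$ be uniform on $[N]\times\{\pm1\}$, and let $\epsilon=1/(8\sqrt\rho)$. Take $w=(b,m)\in[0,\frac12]\times[-\frac14,\frac14]^N$, $v=s$, and

$$\ell(w,s;z)=\Gamma(b,s)-\tfrac12(1+s)\,y\,m_j.$$

The loss, its partial gradients and its Hessian are all bounded by one. Choosing $s=\frac12$ and averaging over $y$ gives $R(b,m)\ge\epsilon(\frac12-\frac b4)$, with equality at $m=0$. So $w^*=(\frac12,0)$ is a minimizer, and the problem is smooth and regular. Every point with $b=0$ has excess risk at least $\epsilon/8=1/(64\sqrt\rho)$.

Suppose $j_1,\dots,j_n$ are distinct, and fix any $\phi$. We show by induction that $b_t=0$ for all $t$. The quantity $x^i=y_im_{j_i}$ changes only when $i$ is drawn. It then increases by $\frac\eta2(1+s^i)>0$, clipped at $\frac14\ge2\epsilon$. While $b=0$, the gradient in $s^i$ is $\epsilon-x^i/2$.

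As long as $x^i<2\epsilon$, this gradient lies in $(0,\epsilon]$. In that phase $s^i\ge0$, so each draw raises $x^i$ by at least $\eta/2$ or brings it to the cap. The phase thus contains at most $4\epsilon/\eta+1$ draws of $i$. After it, $s^i$ cannot increase. Hence

$$s^i\le\rho\eta\epsilon\Big(\frac{4\epsilon}\eta+1\Big)\le\frac1{16}+\frac18<\frac14.$$

It follows that $\partial_b\ell>0$, and the projection keeps $b=0$ at the next step. Every point of $\mathcal H_T$ therefore has $b=0$. □

# C APPENDIX: LOWER BOUND UNDER A NORM CONSTRAINT

Throughout this appendix, $n$ exceeds a sufficiently large absolute constant. Put

$$\epsilon=10^{-3}\theta,\qquad\Lambda=n^{1/12},\qquad J=\frac1{8\rho\eta\epsilon},\qquad T_1=\lfloor nJ\rfloor.$$

We have $n^{-1/2}\le\theta\le n^{-1/6}$, $n^{-1/6}\le\rho\theta\le\sqrt n$ and $\rho\eta\le1$. These give

$$J\ge\Lambda^2,\qquad\frac{125}{\eta\sqrt n}\le J\le\frac{125\,n^{1/6}}\eta,\qquad T_1\ge nJ/2.\tag{8}$$

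We will show that the model overfits permanently by time $T_1$, before $b$ has moved.

## C.1 THE CONSTRUCTION

The problem has parameters $\mu,f,\gamma>0$ and $\kappa\ge0$. They are chosen in C.2 and C.3 according to the step size, and always satisfy

$$\mu\le\frac1{2\sqrt n},\qquad f\le\frac\mu8,\qquad\gamma\le\epsilon,\qquad16\gamma\epsilon<f\mu,\qquad\kappa\le\frac14.\tag{9}$$

Let $z$ be uniform on $[N]$. Write $w=(b,m,x,c)$ and $v=(s,u,p)$. Here $m\in\mathbb R^N$, and $x,c,u,p$ each have one coordinate for every $n$-element subset $U$ of $[N]$. Define the trapezoid

$$K=\{(x,c)\in\mathbb R^2:0\le c\le\epsilon,\ |x|\le\epsilon+c\}.$$

Let $\mathcal W$ be the intersection of the unit ball with the product set

$$\{b\in[0,\tfrac12],\quad m\in[0,\mu]^N,\quad(x_U,c_U)\in K\text{ for all }U\},$$

and let $\mathcal V=\{|s|\le\frac12,\ \|u\|\le\frac12,\ \|p\|\le\frac12\}$.

With the convention $x_U=0$ for $|U|<n$, define

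$$H_0(m,x)=\max_{U\subseteq[N],\,|U|\le n}\Big\{f\sum_{j\in U}\Big(m_j-\frac\mu4\Big)-\gamma x_U\Big\}.$$

The link is the Moreau envelope $H(y)=\min_{y'}\{H_0(y')+\frac14\|y-y'\|^2\}$. By the standard properties of this envelope, $H$ is convex and $\frac12$-smooth, and $\nabla H(y)\in\partial H_0(y-2\nabla H(y))$. Also $H\ge0$, $H(0)=0$ and $\|\nabla H\|\le f\sqrt n+\gamma\le\frac18$. The loss is

$$\ell(w,v;z)=\Gamma(b,s)-\tfrac14m_z+H(m,x)+\kappa\langle u,x\rangle+\tfrac12\sum_{U\not\ni z}p_Uc_U.\tag{10}$$

It is convex-concave. The triangle inequality bounds it and its partial gradients by one on $\mathcal W\times\mathcal V$. It is $1$-smooth in each of the separate groups $(b,s)$, $(m,x,u)$ and $(c,p)$, and hence jointly. So the problem is smooth and norm-constrained.

Fix a sample with distinct entries, and let $A=\{z_1,\dots,z_n\}$. The vector $m$ records $A$, the link then pushes $x_A$, and the projection onto $K$ raises $c_A$. Only points outside $A$ pay for $c_A$.

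**Lemma C.1** (The link)**.** *Suppose $m$ is supported on $A$, $x$ is supported on the single coordinate $A$, and $|x_A|\le2\epsilon$. Then $\nabla H=(f\pi,-\gamma\sigma e_A)$, where $\pi\in[0,1]^N$ is supported on $A$ and $\sigma\in[0,1]$. Moreover:*

- *$\sigma=1$ if $m_j\ge3\mu/4$ for all $j\in A$;*
- *$\sigma=0$ if $x_A=0$ and $m_j=0$ for some $j\in A$.*

*Proof.* The gradient is a convex combination of the slopes of those sets $U$ that attain the maximum at $(m',x')=(m,x)-2\nabla H$. In particular, $m_j-2f\le m'_j\le m_j$ and $x_U\le x'_U\le x_U+2\gamma$.

A set $U\not\subseteq A$ has a strictly smaller value than $U\cap A$, which gives the stated form. In the first case, the value of $A$ exceeds that of each proper subset by at least $f\mu/4-4\gamma\epsilon>0$. In the second, $A\setminus\{j\}$ has a strictly larger value than $A$. □

By induction, for every index sequence, $m$ stays supported on $A$, the vectors $x,c,u^i$ stay supported on the coordinate $A$, and $p^i=0$. Indeed, the last term of (10) has zero gradient at such points when $z\in A$. Projection onto the product set preserves the supports and gives squared norm at most $\frac14+n\mu^2+5\epsilon^2\le1$. It therefore equals the projection onto $\mathcal W$.

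From now on $x,c,u^i$ denote the scalar coordinates at $A$. With $i=i_t$, they obey

$$\begin{aligned}\tilde x_t&=x_t+\eta\gamma\sigma_t-\eta\kappa u_t^i,\\(x_{t+1},c_{t+1})&=\Pi_K(\tilde x_t,c_t),\\u_{t+1}^i&=\Pi_{[-1/2,1/2]}(u_t^i+\rho\eta\kappa x_t).\end{aligned}\tag{11}$$

A point $(\tilde x_t,c_t)$ outside $K$ projects to a slanted side or an upper corner. Thus $c_t$ never decreases. Also, if $c_{t+1}<\epsilon$ and $\delta_t=c_{t+1}-c_t$, then

$$x_{t+1}=\tilde x_t-\delta_t\,\mathrm{sign}(\tilde x_t),\qquad\text{and}\qquad|x_{t+1}|\ge\epsilon\ \text{ whenever }\delta_t>0.\tag{12}$$

The following lemma is proved in C.2 and C.3.

**Lemma C.2** (Overfitting comes first)**.** *There are parameters satisfying (9), depending only on $n,\rho,\eta$, with the following property. Under uniform sampling, or SGDA-Q with $\nu\ge n^{-1/2}$, both of these events hold with probability at least $1-e^{-\Lambda/300}$:*

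*(i) no index is drawn more than $2J$ times in the first $T_1$ steps;*

*(ii) $c_{T_1}=\epsilon$.*

*Proof of Theorem 4.5(a).* If $T<T_1$, continue the uniform or SGDA-Q run to time $T_1$. Under (i), $s_t^i\le2J\rho\eta\epsilon=\frac14$ for $t\le T_1$, so $b_t=0$ for $t\le T_1$. Under (ii), $c_t=\epsilon$ for all $t\ge T_1$.

We have $R^*\le R(\frac12,0,0,0)=3\epsilon/8$. For $w\in\mathcal H_T$, maximizing (10) over $v$ and dropping the nonnegative terms $H$ and $\kappa|x|/2$ gives

$$R(w)-R^*\ge\frac\epsilon8-\frac{\epsilon b}4+\frac14\Big(1-\frac nN\Big)c-\frac{n\mu}{4N}.$$

The right side is affine in $w$. It is at least $\epsilon/10$ at every iterate, because $b=0$ or $c=\epsilon$ there, and $n\mu/(4N)\le n^{-3/2}\le\epsilon/40$. This proves (5) for uniform sampling and for SGDA-Q.

For a general $\mathbb Q$, let $F\subseteq[n]^T$ be the set on which (5) fails. Data processing gives $\mathbb Q(F)\log(1/\mathbb P(F))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Since $\mathbb P(F)\le e^{-\Lambda/300}$, the claim follows. □

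Two facts are used in both cases of Lemma C.2. First, along the trajectory, the robust losses of the training points differ only through $-m_{z_i}/4$. So (2) satisfies

$$e^{-\mu/(4\nu)}\le nq(i)\le e^{\mu/(4\nu)}.\tag{13}$$

For $\nu\ge n^{-1/2}$, all conditional sampling probabilities thus lie in $[0.8/n,1.2/n]$. Second, by comparison with a binomial variable and Chernoff's bound, (i) fails with probability at most $ne^{-J/6}$.

## C.2 SMALL STEP SIZES

*Proof of Lemma C.2 for $\eta\le n^{-7/12}$.* Choose

$$\kappa=0,\qquad\mu=\frac1{2\sqrt n},\qquad k=\Big\lceil\frac{16\mu}\eta\Big\rceil,\qquad f=\frac\mu{4\eta nk},\qquad\gamma=\frac{8\epsilon}{\eta T_1}.$$

Then $k\ge8\Lambda$ and $\frac1{128n}\le f\le\frac1{64n}$. By (8), $2nk\le T_1\le16n^2k$ and $\gamma\le128\rho\epsilon^2/n\le\epsilon$. Since $\rho\theta^3=n^{-1/2}$,

$$16\gamma\epsilon\le2048\cdot10^{-9}\,n^{-3/2}<\frac{n^{-3/2}}{256}\le f\mu.$$

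So (9) holds.

By Chernoff's bound, except with probability $nT_1e^{-k/20}\le e^{-\Lambda/4}$, every window of $nk$ consecutive steps before $T_1$ contains each index at least $k/2$ times. Suppose this holds, and fix $j\in A$.

Over a window, the term $-m_z/4$ pushes $m_j$ up by a total of at least $\eta k/8\ge2\mu$. The link pushes it down by at most $\eta fnk=\mu/4$. So $m_j$ reaches its cap $\mu$ during the window, and is at least $3\mu/4$ at the end. Lemma C.1 then gives $\sigma_t=1$ for $nk\le t\le T_1$.

As $\kappa=0$, we have $x_t\ge0$ throughout. If $c_{T_1}<\epsilon$, then (11) and (12) give

$$x_{T_1}+c_{T_1}=\eta\gamma\sum_{t<T_1}\sigma_t\ge4\epsilon,$$

which is impossible in $K$. The total failure probability is at most $ne^{-J/6}+e^{-\Lambda/4}\le e^{-\Lambda/300}$. □

## C.3 LARGE STEP SIZES

For larger steps we use a very weak link, and let the perturbations amplify its effect. The next lemma measures the amplification.

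**Lemma C.3** (Instability with $n$ perturbations)**.** *Let $a>0$ with $a^2\le1/(2\sqrt n)$. For $(x,\xi)\in\mathbb R\times\mathbb R^n$ and a uniform $i\in[n]$, put $\tilde x=x-a\xi_i$ and $\tilde\xi=\xi+axe_i$. Let $y=n^{-1/2}\sum_j\xi_j$, $\beta=30/\sqrt n$, and*

$$\Psi(x,\xi)=x^2+y^2+\beta(x^2+\|\xi\|^2)-15a\,xy.$$

*Then $\Psi$ is positive definite, and $\frac12(x^2+y^2)\le\Psi\le3(x^2+\|\xi\|^2)$. For $(x,\xi)\ne0$,*

$$\mathbb E\,\frac1{\Psi(\tilde x,\tilde\xi)}\le\Big(1-\frac{a^2}{60\sqrt n}\Big)\frac1{\Psi(x,\xi)}.$$

*Proof.* Put $X=x^2+y^2$, $V=\|\xi\|^2/n$ and $\omega=a/\sqrt n$. For large $n$ we have $15a\le\frac12$ and $\beta\le\frac12$, so

$$X/2+\beta nV\le\Psi\le2X+\beta nV.\tag{14}$$

Together with $y^2\le\|\xi\|^2$, this gives the stated bounds on $\Psi$.

The update sends $y$ to $y+\omega x$. Using $15a\omega=\beta a^2/2$, the increment of $\Psi$ is $Z=Z_1+Z_2+Z_3$, where

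$$\begin{aligned}Z_1&=-2x(a\xi_i-\omega y)+15a^2\xi_i(y+\omega x),\\Z_2&=(1+\beta)a^2\xi_i^2,\\Z_3&=(\omega^2+\beta a^2/2)\,x^2.\end{aligned}$$

Since $\mathbb E[a\xi_i]=\omega y$ and $\mathbb E\xi_i^2=V$,

$$\mathbb EZ\ge a^2V+\tfrac12\beta a^2(X+\omega xy)\ge a^2(V+\beta X/4)=:G.$$

For the second moment, $\mathbb EZ_1^2\le9a^2XV$, $\mathbb EZ_2^2\le4a^4nV^2$ and $Z_3\le\beta a^2X$. By (14) and $\beta^2n=900$,

$$\frac{\mathbb EZ^2}\Psi\le\frac{27a^2X}{\beta n}+\frac{12a^4V}\beta+6\beta^2a^4X\le a^2\big[(0.03+6\beta a^2)\beta X+0.2V\big]\le\frac G4.$$

Also $Z\ge Z_1\ge-5a\sqrt X\|\xi\|$, and (14) gives $\Psi\ge\sqrt{2\beta X}\|\xi\|$. Hence $Z/\Psi\ge-5a/\sqrt{2\beta}\ge-\frac12$. Since $(1+r)^{-1}\le1-r+2r^2$ for $r\ge-\frac12$,

$$\mathbb E\,\frac\Psi{\Psi+Z}\le1-\frac G{2\Psi}.$$

Finally, (14) gives $G\ge a^2\Psi/(30\sqrt n)$. □

*Proof of Lemma C.2 for $\eta>n^{-7/12}$.* By (8), $T_1\le n^2$. Choose

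$$\mu=n^{-3},\qquad f=\frac\mu{8T_1},\qquad\gamma=f\mu,\qquad\kappa^2=\frac{8\Lambda\epsilon}{\eta\sqrt n}.$$

Then $n^{-9}\le\gamma\le n^{-6}$ and $1/n\le\kappa^2\le8\Lambda^2\epsilon\le0.008$, so (9) holds.

By (13), the first $T_1$ draws of SGDA-Q have likelihood ratio at most $e^{T_1\mu/(4\nu)}\le2$ relative to uniform sampling. It therefore suffices to treat uniform sampling and double the failure probability.

**The link switches on once.** Let $t_0$ be the first time by which every index has been drawn. Then $\mathbb P(t_0>T_1/2)\le ne^{-J/4}$. For $j\in A$, the weight $m_j$ is zero until its point is first drawn. It then jumps to $\mu$, and loses at most $\eta fT_1\le\mu/8$ by time $T_1$. Lemma C.1 gives $\sigma_t=0$ for $t<t_0$ and $\sigma_t=1$ for $t_0\le t\le T_1$. At time $t_0$, the scalars $x$, $c$ and all $u^i$ are zero.

**The dynamics reduce to Lemma C.3.** Put

$$\xi_i=\frac{u^i-\gamma/\kappa}{\sqrt\rho},\qquad a=\eta\kappa\sqrt\rho,\qquad\text{so that}\quad a^2=\frac\Lambda{J\sqrt n}\le\frac1{2\sqrt n}.$$

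Let $\mathcal G_t$ be the event that $c_t<\epsilon$ and that no index has been drawn more than $2J$ times in the first $t$ steps. These events decrease with $t$. On $\mathcal G_t$ we have $|u^i|\le2J\rho\eta\kappa\cdot2\epsilon=\kappa/2$ up to time $t$. So the projection on $u^i$ has not acted, and $|\xi_i|\le1$.

For $t_0\le t<T_1$, on $\mathcal G_{t+1}$, update (11) is therefore the update of Lemma C.3 followed by the correction (12). Write $\Psi_t$ for the value of $\Psi$ at time $t$, and $\tilde\Psi_t$ for its value after the update but before the correction.

**The corrections cost only a constant factor.** The function $\sqrt\Psi$ is a norm, and $\Psi(\delta,0)\le2\delta^2$. If $\delta_t>0$, then $\Psi_{t+1}\ge\epsilon^2/2$ by (12). Whether or not $\delta_t>0$, it follows that

$$\sqrt{\tilde\Psi_t}\le\sqrt{\Psi_{t+1}}+\sqrt2\,\delta_t\le\sqrt{\Psi_{t+1}}\,(1+2\delta_t/\epsilon).$$

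Hence $1/\Psi_{t+1}\le e^{4\delta_t/\epsilon}/\tilde\Psi_t$ on $\mathcal G_{t+1}$. Define $Y_t=e^{-4c_t/\epsilon}/\Psi_t$ on $\mathcal G_t$, and $Y_t=0$ otherwise. By Lemma C.3, for $t_0\le t<T_1$,

$$\mathbb E[Y_{t+1}\mid i_0,\dots,i_{t-1}]\le\Big(1-\frac\Lambda{60nJ}\Big)Y_t.$$

**The weight $c$ reaches $\epsilon$.** At time $t_0$ we have $\Psi_{t_0}\ge n\gamma^2/(2\rho\kappa^2)\ge n^{-18}$, so $Y_{t_0}\le n^{18}$. On $\mathcal G_{T_1}$ we have $\Psi_{T_1}\le6n$, so $Y_{T_1}\ge e^{-4}/(6n)$. Markov's inequality and $T_1\ge nJ/2$ give

$$\mathbb P\big(\mathcal G_{T_1},\ t_0\le T_1/2\big)\le6e^4n^{19}e^{-\Lambda/240}.$$

If (i) holds and $\mathcal G_{T_1}$ does not, then (ii) holds. For either sampler, the failure probability is thus at most

$$2\big(ne^{-J/6}+ne^{-J/4}+6e^4n^{19}e^{-\Lambda/240}\big)\le e^{-\Lambda/300}.\qquad\square$$
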